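# THE PRICE OF LABEL REUSE FOR SUBGROUPS SELECTED BY LINEAR QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In programmatic weak supervision, a small labeled sample is often used to choose a subgroup of a pool and then to certify its class proportion. Binomial intervals can fail when the same labels serve both purposes, and the usual remedy hides some labels from the selector. We study the precision that remains when the selector sees every label.

We consider binary labels, $\ell$ uniform draws and a pool with $k$ labeling-function patterns. Each pattern's membership may be an arbitrary function of its own $d$ linear combinations of the positive counts. The coefficients are polynomially bounded integers, chosen without the labels. Let $h$ be the expected number of draws in a fixed group of the selected size. We prove that the selected proportion can be estimated within $\sqrt{d/h}+\sqrt d\,k/h$ with probability $1-\delta$, up to a power of $\log(k\ell/\delta)$. The leading term has no polynomial dependence on the number of fitted parameters, even for selectors that memorize every pattern.

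For $d+2\le k\le h\le\ell/3$ and $\delta=\ell^{-2}$, we prove a worst-case lower bound of order $\sqrt{d/h}+k/h$. The rate is therefore optimal up to logarithms when $k\le\sqrt h$ or $d$ is bounded. The estimator comes from a minimax argument, and we do not give an efficient algorithm.

## 1 INTRODUCTION

Programmatic weak supervision describes each unlabeled instance by the outputs of several labeling functions (Ratner et al., 2016). Instances with the same outputs form a *pattern*. A practitioner who can afford a few true labels may use them to find the patterns that look reliably positive. The positive proportion of the resulting group then measures the quality of the training set it supplies.

Álvarez et al. (2025) bound such proportions by linear programs with pool-wide constraints. Anonymous (2027) shows that these intervals can be uninformative for small groups and adds local constraints, called *anchors*. An anchor for a fixed group reached by $h$ draws has width of order $h^{-1/2}$. For learned groups, that work finds undercoverage concentrated in selectors that fit one rate per pattern, and it restores coverage by withholding half of the labels.

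Withholding labels changes the group that is learned. It does not certify the group obtained from the whole sample. One can instead protect all $2^k$ unions of the $k$ patterns, but the width then grows to about $\sqrt{k/h}$. This leaves open whether a selector with $k$ free parameters can use every label and still receive an interval at the local scale $h^{-1/2}$.

We show that the leading term is governed by the number of statistics behind *one* membership decision. A memorizing selector fits $k$ parameters, but each of its decisions reads one or two counts. A thresholded linear smoother reads one weighted sum per decision, even if that sum involves every label. Our guarantee covers both, with no assumption of continuity, stability or margin.

Our contributions concern binary labels, uniform draws and selectors that read $d$ nonadaptive integer linear statistics per pattern.

- We prove an error bound of order $\sqrt{d/h}+\sqrt d\,k/h$, up to logarithms, where $h$ is determined by the realized size of the learned group (Theorem 2).
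- We turn these estimates into anchors with simultaneous coverage (Corollary 3).
- We show that, at polynomially small failure probabilities, neither $\sqrt{d/h}$ nor $k/h$ can be removed for this class (Theorem 5).

## 2 RELATED WORK

**Simultaneous and selective inference.** Simultaneous inference pays for every target that a selector could return (Berk et al., 2013). Locally simultaneous inference pays only for plausible targets (Zrnic & Fithian, 2024), but exponentially many groups remain plausible when many patterns lie near a threshold. Conditional methods give exact coverage for polyhedral selection in Gaussian models (Lee et al., 2016), and their expected length can be infinite (Kivaranovic & Leeb, 2021). Splitting and data fission limit what the selector sees (Wasserman & Roeder, 2009; Leiner et al., 2025). We leave the selector unchanged and bound the width.

**Estimating the error of a learned rule.** Devroye & Wagner (1979) bound the root mean squared error of leave-one-out estimation for a class of potential function rules by order $\ell^{-1/4}$. Nachum et al. (2025) prove lower bounds for cross-validation. Gastpar et al. (2024) ask which algorithms have estimable risk, and their use of parity learning underlies our second lower bound. Feldman et al. (2026) give a framework for estimating probabilities of data-dependent events. Gupta et al. (2024) debias in-sample performance in weakly coupled optimization problems. Our selectors may be densely coupled and unstable, and our error scales with the realized group. To our knowledge, the simultaneous bound is the best earlier width guarantee for this whole class.

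**Proof ingredients.** Tweedie's formula recovers a posterior mean from a marginal density (Robbins, 1956). Jiang & Zhang (2009) show that this recovery is stable in Hellinger distance, and Lemma 10 is a directional binomial relative of their result. Revealing random statistics until the next one carries little information is the pinning technique (Raghavendra & Tan, 2012). The passage from low entropy to low dimension is modeled on Chang's lemma (Impagliazzo et al., 2014). Gribelyuk et al. (2025) enlarge integer sketches to obtain well-behaved kernel lattices. We obtain such lattices from the reverse Minkowski theorem (Regev & Stephens-Davidowitz, 2024). Deriving an estimator from a comparison of two mixtures follows the spirit of Polyanskiy & Wu (2019).

## 3 LEARNED GROUPS AND LINEAR QUERIES

We first fix the sampling model and the class of selectors, and then record the bound available from simultaneous inference.

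**Setting.** A pool of $n$ instances has fixed, unknown binary labels and is partitioned into $k$ known patterns. Pattern $u$ has pool share $\pi_u$ and positive proportion $p_u$. We label $\ell$ instances drawn uniformly with replacement. Let $N_u$ count the draws in pattern $u$, and let $K_u$ count the positive ones. Given $N=(N_u)$, the counts $K_u\sim\mathrm{Bin}(N_u,p_u)$ are independent.

A group is a set $I\subseteq[k]$ of patterns. For non-empty $I$, write

$$p_I^\star=\frac{\sum_{u\in I}\pi_up_u}{\sum_{u\in I}\pi_u},\qquad h_I=\ell\sum_{u\in I}\pi_u,\qquad k_I=\#I .$$

Thus $h_I=\ell/\rho_I$, where $\rho_I$ is the pool-to-group size ratio of Anonymous (2027). For a learned group all three quantities are random, and the last two are observed.

**Definition 1 ($d$-query selector).** Let $d,M\ge1$ be integers. For each value of $N$ and each pattern $u$, a *$d$-query selector with coefficient bound $M$* specifies a matrix $A_u\in\mathbb Z^{d\times k}$ with entries in $[-M,M]$ and a function $f_u:\mathbb Z^d\to\{0,1\}$. It returns

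$$I=\{u: f_u(A_uK)=1\}.$$

The matrices and functions may depend arbitrarily on $N$ and on the pool's labeling-function outputs. Different patterns may use unrelated queries.

**Examples.** The first three rows below are the selectors of Anonymous (2027), with $F$ three-valued labeling functions and any fixed threshold.

| Selector | Statistics read for pattern $u$ | $d$ | $M$ |
|---|---|---|---|
| Pattern rate, optionally mixed with prevalence | $K_u$ and $\sum_{u'}K_{u'}$ | $2$ | $1$ |
| Naive Bayes | Positives sharing each output with $u$, and all positives | $F+1$ | $1$ |
| Penalized logistic regression | Positives with each one-hot feature, and all positives | $3F+1$ | $1$ |
| Vote among the nearest sampled patterns | Positives in the neighborhood | $1$ | $1$ |
| Linear smoother with $B$-bit fixed-point weights | The fitted score at $u$ | $1$ | $2^B$ |

The last row includes kernel ridge regression after its weights are rounded. Those weights depend on $N$, as Definition 1 permits.

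**The simultaneous bound.** Separate intervals for all patterns, combined by Cauchy–Schwarz, give every group a radius of order

$$\sqrt{k_I\log(2k/\delta)/h_I}. \tag{1}$$

Counting the possible outputs does not remove the factor $\sqrt{k_I}$, since a one-query selector can return any of the $2^k$ groups.

## 4 ANCHORS WITHOUT HELD-OUT LABELS

Our main result replaces $k_I$ by $d$ in the leading term of (1). Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Theorem 2 (Label reuse).** *Fix the pattern sizes, $\ell$, $\delta\in(0,1)$ and a $d$-query selector with coefficient bound $M$. Put $L=\log(2Mk\ell/\delta)$. There is an estimator $\hat p_I$, computed from the same $\ell$ draws as $I$, with the following property. For every binary labeling of the pool, with probability at least $1-\delta$, either $I$ is empty or*

$$|\hat p_I-p_I^\star|\le C\sqrt d\left(L^{6}\sqrt{\frac{p_I^\star(1-p_I^\star)}{h_I}}+L^{10}\,\frac{\sqrt{k\,k_I}}{h_I}\right). \tag{2}$$

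Appendix B gives the proof. The first term has the form of a binomial radius for a fixed group, including its improvement for nearly pure groups. When $h_I\ge k\,k_I$, the whole bound is at most $\sqrt{d/h_I}$ up to logarithms. For example, take $d=1$, $k\approx k_I\approx\sqrt\ell$ and a group containing half of the pool. Then (1) is of order $\ell^{-1/4}$ and (2) is of order $\ell^{-1/2}$, again up to logarithms.

**Joint coverage.** Let $\lambda_I$ be the right side of (2) with $p_I^\star(1-p_I^\star)$ replaced by $1/4$. This radius is observed. The corresponding anchor requires candidate label probabilities to have an average over $I$ within $\lambda_I$ of $\hat p_I$.

**Corollary 3 (Simultaneous coverage).** *Run $G$ selectors satisfying Definition 1 on the full sample, and form their anchors with budgets $\delta_1,\dots,\delta_G$. Add them to any constraints that hold at the true labels with probability at least $1-\delta_0$. With probability at least $1-\sum_{g=0}^G\delta_g$, minimizing and maximizing over the resulting set covers every subgroup proportion of the pool. On this event, each non-empty learned group has an interval of width at most $2\lambda_I$.*

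With equal budgets, the number of selectors enters only through $\log G$. One may therefore inspect many thresholds or bandwidths and report any of them.

**The main step.** The proof divides the patterns into blocks of comparable variance and applies the following result to each block.

**Proposition 4 (One block).** *Let $L$ be an integer exceeding an absolute constant, and let $1\le m\le v/L^9$. For $u\in[m]$, fix an integer $n_u\le e^L$, a weight $w_u\in[0,4]$ and $q_u\in(0,1)$ with $v_u:=n_uq_u(1-q_u)\in[v,2v]$. Let $\mathcal P$ be a finite set of vectors $p$ satisfying $n_u|p_u-q_u|\le L\sqrt v$ for all $u$. Under $P_p$, let $X_u\sim\mathrm{Bin}(n_u,p_u)$ independently.*

*Let $\phi_u(x)=f_u(A_ux)\in\{0,1\}$, where $A_u\in\mathbb Z^{d\times m}$ has entries of magnitude at most $e^L$. Put*

$$T_p(x)=\sum_uw_un_up_u\phi_u(x),\qquad S(x)=\sum_u\phi_u(x).$$

*Then there is a function $\psi$ such that every $p\in\mathcal P$ satisfies*

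$$P_p\left\{|\psi(X)-T_p(X)|>L^{11/2}\sqrt{d\,v\,S(X)}\right\}\le e^{-2L}.$$

The proof is in Appendix A. If no such estimator exists, two joint laws of $(p,X)$ produce the same data but different targets, and both have small relative entropy from the model. We record their disagreement in a matrix $\Delta$. Entry $(u,u')$ measures how much they disagree about $p_{u'}$ when pattern $u$ is selected.

The target involves only the diagonal of $\Delta$, but it is the whole matrix that can be controlled. After the queries of $R$ random patterns are revealed, the queries of a typical further pattern carry about $1/R$ of the relative entropy. We then shift the counts in directions that preserve all revealed queries. This shows that $\Delta$ is close to a matrix of rank about $Rd$, with Frobenius error proportional to $R^{-1/2}$. Each dyadic range of singular values therefore contributes about $\sqrt{Rd}\cdot R^{-1/2}=\sqrt d$ to the nuclear norm, which bounds the diagonal.

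## 5 LIMITS OF LABEL REUSE

We next show that both the number of queries and the number of patterns must appear. The lower bounds apply to all estimators, including randomized ones.

**Theorem 5 (Lower bounds).** *Let $d,k,h,\ell$ be positive integers with $d+2\le k\le h\le\ell/3$. In each case below there are a pool with at most $k$ patterns and a selector that always satisfies $h\le h_I\le2h$.*

*(a) The selector uses $d$ queries with $M=1$. Every estimator, for some labeling, errs by at least $c\sqrt{d/h}$ with probability at least $1/(5d)$.*

*(b) Suppose that $k$ exceeds an absolute constant. The selector uses one query with $M=\ell$. Every estimator, for some labeling, errs by at least $ck/h$ with probability at least $c/\sqrt k$.*

For a given pool and selector, consider the smallest radius that some estimator attains with failure probability at most $\ell^{-2}$ for every labeling. Let $\mathcal R$ be its supremum over pools with at most $k$ patterns and $d$-query selectors with $M=\ell$ that always satisfy $h\le h_I\le2h$.

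**Corollary 6 (Worst-case radius).** *For $d+2\le k\le h\le\ell/3$ and $\ell$ exceeding an absolute constant,*

$$c\left(\sqrt{\frac dh}+\frac kh\right)\le\mathcal R\le C\log^{10}\ell\left(\sqrt{\frac dh}+\frac{\sqrt d\,k}{h}\right).$$

Appendix C proves both statements. For bounded $d$ they locate a transition at $k\approx\sqrt h$. Below it, label reuse costs only logarithmic factors. Above it, the worst-case radius is $k/h$ up to logarithms.

## 6 CONCLUSION

Undercoverage of binomial intervals does not mean that a memorizing selector needs independent estimation labels. For nonadaptive linear-query selectors on at most $\sqrt h$ patterns, the worst-case radius at failure probability $\ell^{-2}$ is $\sqrt{d/h}$ up to logarithms. It is set by the information used in one decision and by the labels that reach the learned group. With more patterns, a second term of order $k/h$ becomes unavoidable for this class.

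## A PROOF OF PROPOSITION 4

The hypotheses of Proposition 4 are in force throughout this appendix. They imply $m\le v\le e^L$ and $v\ge L^9$. We write $\|\cdot\|$ for the Euclidean norm and set

$$\tau=\sqrt v/L^3 .$$

A quantity is *negligible* if it is $O(e^{-cL^2})$. This property survives square roots and multiplication by $e^{O(L)}$.

### A.1 Reduction to two laws with the same data

Two laws $Q^+,Q^-$ of $(p,X)$ form a *matched pair of size $s\ge1$* if the following hold.

1. For some prior $\nu$ on $\mathcal P$, both have density at most $e^{8L}$ relative to the base law $\nu(p)P_p(x)$.
2. They give $X$ the same distribution.
3. $S(X)=s$ almost surely.

We write $\mathbb E^\pm$ for their expectations and $T$ for $T_p(X)$.

**Lemma 7.** *Let $b>0$. Suppose that every matched pair of every size $s$ satisfies $\mathbb E^+T-\mathbb E^-T\le2b\sqrt s$. Then some $\psi$ satisfies $P_p\{|\psi(X)-T|>b\sqrt{S(X)}\}\le e^{-2L}$ for all $p\in\mathcal P$.*

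*Proof.* Put $\eta=e^{-3L}$ and fix a prior. Let $t^-(x)$ be the smallest $t$ with $\Pr(T\le t\mid x)\ge\eta/4$. Let $t^+(x)$ be the largest $t$ with $\Pr(T\ge t\mid x)\ge\eta/4$.

Suppose that $t^+-t^->2b\sqrt S$ with probability greater than $\eta/2$. Since $T=0$ when $S=0$, there is $s\in[m]$ for which the event $E=\{t^+-t^->2b\sqrt s,\ S=s\}$ has probability at least $\eta/(2m)$. Draw $X$ from its marginal law conditioned on $E$. Then draw $p$ from its posterior, conditioned on $T\ge t^+(X)$ for $Q^+$ and on $T\le t^-(X)$ for $Q^-$. Both densities are at most $8m/\eta^2\le e^{8L}$. This matched pair contradicts the hypothesis.

The midpoint of $t^-$ and $t^+$ therefore fails with probability at most $\eta$ under the prior. There are finitely many parameters, samples and patterns of failure. By the minimax theorem for finite games, a randomized estimator fails with probability at most $\eta$ for every $p$.

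Let $\psi(x)$ be a median of its output at $x$. Whenever $\psi$ fails at $(p,x)$, the randomized estimator fails there with probability at least $1/2$. Hence $\psi$ fails with probability at most $2\eta\le e^{-2L}$. □

### A.2 Integer shifts that preserve revealed queries

A lattice is *stable* if it has determinant one and all its sublattices have determinant at least one. We use three facts from Regev & Stephens-Davidowitz (2024). The first is their covering-radius theorem, and the other two are classical.

- A stable lattice of rank $j$ has covering radius at most $C\sqrt j\log(2j)$.
- Every lattice has a filtration $\{0\}=\Lambda_0\subset\dots\subset\Lambda_J$ by primitive sublattices in which $\Lambda_i/\Lambda_{i-1}$ is $\alpha_i$ times a stable lattice and $\alpha_1<\dots<\alpha_J$. Quotients are realized by orthogonal projection.
- The squared covering radius is at most the sum of those of the quotients, and the determinant is the product of theirs.

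**Lemma 8.** *Let $W$ be an integer matrix with $r\ge0$ rows, $m$ columns and entries of magnitude at most $e^{2L}$. There is a subspace $U\subseteq\mathbb R^m$ of dimension at most $3rL$ such that, for every $z\in\mathbb R^m$, some $a\in\mathbb Z^m$ satisfies*

$$Wa=0,\qquad\|a\|\le\tau,\qquad\langle a,z\rangle\ge\tfrac\tau4\,\mathrm{dist}(z,U).$$

*Proof.* The lattice $\Lambda=\mathbb Z^m\cap\ker W$ has the same determinant as the lattice of integer points in the row space of $W$. Hadamard's inequality gives $\det\Lambda\le(\sqrt m\,e^{2L})^r\le e^{5rL/2}$.

Every sublattice of $\mathbb Z^m$ has determinant at least one, so all $\alpha_i\ge1$ in the filtration of $\Lambda$. The quotients with $\alpha_i>e$ thus have total rank at most $5rL/2$. Let $\Lambda'$ be the last member of the filtration with $\alpha_i\le e$, or $\{0\}$ if there is none. Put $U=\mathrm{span}(\Lambda')^\perp$, so that $\dim U\le r+5rL/2\le3rL$.

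The covering radius of $\Lambda'$ in $U^\perp$ is at most $CL\sqrt m\le C\sqrt v/L^{7/2}\le\tau/4$. Let $z'$ be the projection of $z$ on $U^\perp$. If $z'=0$, take $a=0$. Otherwise take $a\in\Lambda'$ within $\tau/4$ of $\tau z'/(2\|z'\|)$. Then $\langle a,z\rangle=\langle a,z'\rangle\ge\tau\|z'\|/4$. □

### A.3 The binomial likelihood under a shift

Let $\gamma_u$ be $1/v_u$ rounded to the nearest multiple of $1/\lceil v^2\rceil$. It does not depend on $p$. Let $g_u(x)$ be the logarithm of the $\mathrm{Bin}(n_u,p_u)$ mass function, extended to real $x$ by the gamma function.

On the window $|x-n_uq_u|\le4L\sqrt v$, both $x$ and $n_u-x$ are at least $v/2$. The standard expansions of the digamma function and its derivative give

$$g_u'(x)=\log\frac{n_up_u}{x}-\log\frac{n_u(1-p_u)}{n_u-x}+O(v^{-1}),\qquad g_u''(x)=-\frac1x-\frac1{n_u-x}+O(v^{-2}).$$

We expand around $n_uq_u$ and use $1/(n_uq_u)+1/(n_u(1-q_u))=1/v_u$. On the window this gives

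$$g_u'(x)=\gamma_u(n_up_u-x)+e_u(x),\qquad|e_u(x)|\le CL^2/v,\qquad|e_u'(x)|\le CLv^{-3/2}. \tag{3}$$

Set $e_u=0$ outside the window, and define

$$\beta_u(p)=\gamma_un_up_u+\mathbb E_pe_u(X_u),\qquad\text{so that}\qquad n_up_u=\beta_u(p)/\gamma_u+O(L^2). \tag{4}$$

For $a\in\mathbb Z^m$ with $\|a\|\le\tau$, put

$$\zeta(p,x)=\sum_ua_u\big(\beta_u(p)-\gamma_ux_u\big),\qquad\kappa=\sum_ua_u^2\gamma_u\le2L^{-6}.$$

**Lemma 9.** *For each such $a$ and each $p\in\mathcal P$, there is a set $\Omega_p\subseteq\mathbb Z^m$ with the following properties for every integer $|t|\le L$. The probability $P_p\{X-ta\notin\Omega_p\}$ is negligible. Every $x\in\Omega_p$ satisfies $|\zeta(p,x)|\le1/L$ and*

$$P_p(x+ta)=P_p(x)\,e^{t\zeta(p,x)-t^2\kappa/2}\big(1+O(m^{-1/2})\big). \tag{5}$$

*Proof.* Consider the three conditions

$$\max_u|x_u-n_up_u|\le L\sqrt v,\qquad\Big|\sum_ua_u\gamma_u(x_u-n_up_u)\Big|\le L^{-2},\qquad\Big|\sum_ua_u\big(e_u(x_u)-\mathbb E_pe_u\big)\Big|\le v^{-1/2}.$$

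Each fails at $X$ with negligible probability. The first follows from Bernstein's inequality, since $\mathrm{Var}(X_u)\le3v$. So does the second, where the variance is $O(L^{-6})$ and each Bernoulli summand is $O(L^{-7})$. The third follows from Hoeffding's inequality, since the squared ranges sum to $O(L^{-2}v^{-1})$.

Let $\Omega_p$ be defined by the same conditions with doubled right sides. Suppose that $x$ satisfies the original conditions. Replacing $x$ by $x-ta$ changes their left sides by at most $\sqrt v/L^2$, $2L^{-5}$ and $CL^{-4}v^{-1/2}$, respectively. The last estimate uses (3). Hence $x-ta\in\Omega_p$, which proves the probability claim.

For $x\in\Omega_p$,

$$|\zeta(p,x)|\le2L^{-2}+C\tau\sqrt m\,L^2/v\le1/L.$$

The segment from $x$ to $x+ta$ stays in the window in every coordinate. By (3), $\sum_ua_ug_u'(x_u)=\zeta(p,x)+O(v^{-1/2})$ and $g_u''=-\gamma_u+O(Lv^{-3/2})$. Taylor's theorem gives

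$$\log\frac{P_p(x+ta)}{P_p(x)}=t\zeta(p,x)-\frac{t^2\kappa}{2}+O(Lv^{-1/2}).$$

This implies (5), because $Lv^{-1/2}\le m^{-1/2}$. □

### A.4 Comparing the two laws in one direction

Fix a matched pair of size $s$. Put $\mu_u=\mathbb E^\pm\phi_u(X)$, so that $\sum_u\mu_u=s$. Let $\Delta$ be the $m\times m$ matrix with rows

$$\Delta_u=\mathbb E^+[\phi_u(X)\beta(p)]-\mathbb E^-[\phi_u(X)\beta(p)].$$

For a matrix $W$, define

$$\mathcal H(W)=\sum_{\pm}\mathbb E^\pm\,\mathrm{KL}\big(Q^\pm(WX\in\cdot\mid p)\,\big\|\,P_p(WX\in\cdot)\big).$$

The density bound and data processing give $0\le\mathcal H(W)\le16L$.

**Lemma 10.** *Let $a\in\mathbb Z^m$ satisfy $Wa=0$ and $\|a\|\le\tau$. Fix $u$, and obtain $W'$ by appending to $W$ the rows of $A_u$ and the integer row $(\lceil v^2\rceil\gamma_ja_j)_{j\le m}$. Put $D=(\mathcal H(W')-\mathcal H(W))^{1/2}$. Then*

$$|\langle\Delta_u,a\rangle|\le C\log L\,\sqrt{\mu_u}\,\big(D+m^{-1/2}\big)+O(e^{-cL^2}).$$

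*Proof.* Write $\phi=\phi_u$, $\mu=\mu_u$ and $\bar\zeta=\zeta\,\mathbb 1\{|\zeta|\le1/L\}$. We omit negligible additive terms.

The laws of $X$ agree, so $\langle\Delta_u,a\rangle=\mathbb E^+[\phi\zeta]-\mathbb E^-[\phi\zeta]$. We may replace $\zeta$ by $\bar\zeta$, because $|\zeta|\le e^{O(L)}$ always and the two differ with negligible probability. If $D^2\ge\mu$, the bound $|\mathbb E^\pm[\phi\bar\zeta]|\le\mu\le D\sqrt\mu$ finishes the proof. Assume from now on that $D^2<\mu$.

*Resampling.* Let $\tilde Q^\pm$ draw $(p,WX)$ from $Q^\pm$ and then draw $X$ from $P_p$ conditioned on that value of $WX$. Its density relative to the base law has the form $\omega^\pm(p,Wx)$. This density is a conditional expectation of the original one, so it is at most $e^{8L}$.

By the chain rule, $D^2$ is the sum over both signs of the relative entropy between the laws of $(p,W'X)$ under $Q^\pm$ and $\tilde Q^\pm$. The Hellinger distance $H(P,Q)=\|\sqrt P-\sqrt Q\|$ between each of these two pairs of laws is therefore at most $D$.

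For an indicator $\chi$ and a function $|g|\le\chi$, the triangle and Cauchy–Schwarz inequalities give

$$\sqrt{Q\chi}\le\sqrt{P\chi}+H(P,Q),\qquad|Pg-Qg|\le H(P,Q)\big(\sqrt{P\chi}+\sqrt{Q\chi}\big). \tag{6}$$

Both $\phi$ and $\bar\zeta$ are functions of $(p,W'X)$. Consequently,

$$\tilde{\mathbb E}^\pm\phi\le4\mu,\qquad\big|\mathbb E^\pm[\phi\bar\zeta]-\tilde{\mathbb E}^\pm[\phi\bar\zeta]\big|\le3D\sqrt\mu. \tag{7}$$

*Shifting.* Since $Wa=0$, the densities $\omega^\pm$ are invariant under shifts by $a$. For an integer $|t|\le L$, a change of variables and Lemma 9 give

$$\tilde{\mathbb E}^\pm\phi(X-ta)=\sum_{p,x}\nu(p)\,\omega^\pm(p,Wx)\,P_p(x+ta)\,\phi(x)=e^{-t^2\kappa/2}\,\tilde{\mathbb E}^\pm[\phi e^{t\bar\zeta}]+O(\mu m^{-1/2}). \tag{8}$$

In particular, these shifted probabilities are $O(\mu)$.

The law of $A_uX$ is the same under $Q^+$ and $Q^-$. Its laws under $\tilde Q^+$ and $\tilde Q^-$ are therefore within Hellinger distance $2D$. The indicator $\phi(X-ta)$ is a function of $A_uX$, so (6) and (8) yield

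$$\big|\tilde{\mathbb E}^+[\phi e^{t\bar\zeta}]-\tilde{\mathbb E}^-[\phi e^{t\bar\zeta}]\big|\le C\sqrt\mu\,(D+m^{-1/2}). \tag{9}$$

*Differentiating.* Differentiate Lagrange interpolation on $\{-L,\dots,L\}$ at zero. The resulting weights satisfy $c_0=0$ and

$$|c_t|=\frac{(L!)^2}{|t|\,(L-t)!\,(L+t)!}\le\frac1{|t|}\qquad(t\ne0).$$

The error for a smooth function $g$ is at most $\frac{(L!)^2}{(2L+1)!}\max_{[-L,L]}|g^{(2L+1)}|$. Applied to $g(t)=e^{tz}$ with $|z|\le1/L$, this gives

$$\Big|\sum_tc_te^{tz}-z\Big|\le eL^{-2L-1}\le m^{-1/2}.$$

Sum the differences in (9) with these weights, using $\sum_t|c_t|\le C\log L$. This bounds $|\tilde{\mathbb E}^+[\phi\bar\zeta]-\tilde{\mathbb E}^-[\phi\bar\zeta]|$ by $C\log L\sqrt\mu\,(D+m^{-1/2})$. Together with (7), it proves the lemma. □

### A.5 From entropy to singular values

Given $W$ and $u$, choose $a$ by Lemma 8 with $z=\Delta_u$. Let $W\oplus u$ be the matrix $W'$ of Lemma 10 for this choice. It has $d+1$ more rows than $W$, and the new entries have magnitude at most $e^{2L}$. These matrices depend on the matched pair but not on the realization of $(p,X)$.

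Start with the empty matrix $W_0$ and set $W_j=W_{j-1}\oplus u_j$, where the $u_j$ are independent with probabilities $\mu_u/s$. For an integer $1\le R\le m$, telescoping gives

$$\sum_{j=0}^{R-1}\mathbb E\sum_u\frac{\mu_u}{s}\big(\mathcal H(W_j\oplus u)-\mathcal H(W_j)\big)=\mathbb E\,\mathcal H(W_R)\le16L.$$

Hence some $W$ with at most $(R-1)(d+1)$ rows satisfies

$$\sum_u\mu_u\big(\mathcal H(W\oplus u)-\mathcal H(W)\big)\le16Ls/R.$$

Its subspace $U$ from Lemma 8 has dimension at most $6dL(R-1)$. Lemmas 8 and 10 give

$$\sum_u\mathrm{dist}(\Delta_u,U)^2\le\frac{C\log^2L}{\tau^2}\Big(\frac{Ls}{R}+\frac sm+e^{-cL^2}\Big)\le\frac{B^2}{R},\qquad B:=\frac{C\log L\,\sqrt{Ls}}{\tau}.$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta$, extended by zeros. By the Eckart–Young theorem,

$$\sum_{j>6dL(R-1)}\sigma_j^2\le B^2/R .$$

The range $6dL(R-1)<j\le6dL(2R-1)$ contains $6dLR$ indices. By Cauchy–Schwarz, its singular values sum to at most $B\sqrt{6dL}$. As $R$ runs over the powers of two not exceeding $m$, at most $2L$ such ranges cover $[m]$. Therefore

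$$\sum_u|\Delta_{uu}|\le\sum_j\sigma_j\le2LB\sqrt{6dL}\le CL^5\log L\,\sqrt{ds/v}.$$

Finally, (4) and $s\le m\le v$ give

$$\mathbb E^+T-\mathbb E^-T=\sum_u\frac{w_u}{\gamma_u}\Delta_{uu}+O(L^2s)\le CL^5\log L\,\sqrt{dvs}\le2L^{11/2}\sqrt{dvs}.$$

Lemma 7 completes the proof of Proposition 4. □

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 2

Round $L$ up and add a large absolute integer. This changes (2) only by a constant factor. We estimate

$$h_Ip_I^\star=\sum_{u\in I}\ell\pi_up_u$$

and then divide by the observed $h_I$.

**Light patterns.** Call $u$ *light* if $\ell\pi_u<L^9$, and *heavy* otherwise. For a light pattern, estimate $p_u$ by zero. Each selected light pattern contributes error at most $L^9$.

Except with probability $2ke^{-2L}$, Chernoff's bound gives $\ell\pi_u/2\le N_u\le2\ell\pi_u$ for all heavy patterns. Condition on such an $N$. For other values of $N$, the estimator returns zero.

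**A pilot estimate.** In each heavy pattern, let $q_u$ be the positive fraction among its first $\lfloor N_u/2\rfloor$ draws. Let $X_u$ count the positives among its other $n_u=\lceil N_u/2\rceil$ draws. This division is internal to the estimator, and the selector uses both parts. Put $v_u=n_uq_u(1-q_u)$ and $w_u=\ell\pi_u/n_u\le4$.

The binary relative entropy satisfies

$$\mathrm{kl}(q,p)\ge\frac{(p-q)^2}{2\big(q(1-q)+|p-q|\big)}.$$

By Chernoff's bound, except with probability $2ke^{-2L}$, all heavy patterns therefore satisfy

$$n_u|p_u-q_u|\le C\big(\sqrt{v_uL}+L\big). \tag{10}$$

If $v_u<L^9$, estimate $p_u$ by $q_u$. On (10), this again contributes error at most $L^9$ per selected pattern.

**Blocks.** Sort the remaining patterns into classes $v_u\in[v^{(j)},2v^{(j)})$, where $v^{(j)}=2^jL^9$ and $j\ge0$. At most $2L$ classes are non-empty. Suppose that class $j$ contains $k_j$ patterns. Divide it into at most $1+2k_jL^9/v^{(j)}$ blocks, each of size at most $v^{(j)}/L^9$. The blocks depend only on $N$ and the pilot labels.

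Fix a block, and condition also on all labels except those counted by its $X_u$. These $X_u$ remain independent binomials. For each pattern in the block, $A_uK$ is a known offset plus an integer linear function of the block's counts.

Apply Proposition 4 with $v=v^{(j)}$. Take $\mathcal P$ to be the finite set of rate vectors attainable in the pool that satisfy its hypothesis, and take $\psi=0$ if this set is empty. The function $\psi$ depends only on observed quantities. On (10), the true vector belongs to $\mathcal P$.

Use $\psi$ to estimate the block's contribution. There are at most $k$ blocks, so the probability that (10) holds and some block estimate fails is at most $ke^{-2L}$. The total failure probability is at most $5ke^{-2L}\le\delta$.

**Adding the errors.** Let $s_j$ be the number of selected patterns in class $j$. Apply Cauchy–Schwarz first within each class and then across classes. The block errors sum to at most

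$$L^{11/2}\sqrt d\sum_j\sqrt{s_jv^{(j)}+2L^9s_jk_j}\le C\sqrt d\left(L^6\sqrt{\sum_js_jv^{(j)}}+L^{10}\sqrt{k\,k_I}\right).$$

For a pattern in any class, (10) gives $|n_up_u(1-p_u)-v_u|\le v_u/2$. Thus $v_u\le4\ell\pi_up_u(1-p_u)$. By concavity,

$$\sum_js_jv^{(j)}\le4\sum_{u\in I}\ell\pi_up_u(1-p_u)\le4h_I\,p_I^\star(1-p_I^\star).$$

All other patterns contribute at most $L^9k_I\le L^9\sqrt{k\,k_I}$. Dividing by $h_I$ proves (2). □

### B.2 Proof of Corollary 3

We use the truth-inclusion argument of Álvarez et al. (2025) and Anonymous (2027). By Theorem 2 and a union bound, the true labels satisfy every constraint with the stated probability. Each true subgroup proportion then lies between its optimized endpoints. The anchor for $I$ confines its objective to an interval of length $2\lambda_I$. □

## C PROOFS FOR SECTION 5

Both constructions contain two all-negative patterns. One has share $h/\ell$ and is always selected. The other fills the rest of the pool and is never selected. The remaining patterns have total share at most $h/\ell$, so $h\le h_I\le2h$.

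### C.1 Proof of Theorem 5(a)

Use $d$ patterns, each of share $h/(d\ell)$. By the Gilbert–Varshamov bound, there is a code $\mathcal C\subseteq\{-1,1\}^d$ with $2^J$ words and minimum distance at least $d/4$, where $J=\max\{1,\lfloor d/8\rfloor\}$. For $\theta\in\mathcal C$, set $p_u=1/2+\alpha\theta_u$. Here $\alpha$ is rational and lies within a factor two of $c_0\sqrt{d/h}$, for a small absolute constant $c_0$.

Let $P_\theta$ be the law of $x=(N,K)$. Its relative entropy from the law with $\alpha=0$ is at most $4\alpha^2h$. For small $c_0$, no decoder recovers a uniform $\theta$ with probability above $3/4$. This follows from Fano's inequality when $J\ge2$ and from Pinsker's inequality when $J=1$. Writing $m_B(x)=\max_{\theta\in B}P_\theta(x)$ for $B\subseteq\mathcal C$, we obtain

$$\sum_xm_{\mathcal C}(x)\le\tfrac34\,2^J.$$

Split $\mathcal C$ repeatedly into halves. A node $B$ with children $B',B''$ satisfies $m_{B'}+m_{B''}-m_B=\min\{m_{B'},m_{B''}\}$. Summing over internal nodes gives

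$$\sum_B\sum_x\min\{m_{B'}(x),m_{B''}(x)\}\ge2^J/4.$$

The sizes of the internal nodes sum to $J2^J$. Hence some $B$ satisfies

$$\frac1{|B|}\sum_x\min\{m_{B'}(x),m_{B''}(x)\}\ge\frac1{4J}\ge\frac1{4d}. \tag{11}$$

Let $\theta'(x)$ and $\theta''(x)$ maximize the likelihood in $B'$ and $B''$. The selector includes the larger of the sets $\{u:\theta'_u>\theta''_u\}$ and $\{u:\theta'_u<\theta''_u\}$. It needs only the $d$ queries $K_1,\dots,K_d$.

The chosen set has at least $d/8$ patterns, so the targets under $\theta'(x)$ and $\theta''(x)$ differ by at least $\alpha/8$. Any estimate at $x$ misses one of them by at least $\alpha/16$. Under the uniform prior on $B$, the probability of such an error is at least the left side of (11), including for randomized estimates.

An estimator may also inspect instance identities. To remove this information, place the positive labels uniformly at random within each pattern and enlarge the pool while keeping its shares fixed. The probability of a repeated instance tends to zero. Given $(N,K)$ and no repetition, the law of the sample does not depend on $\theta$. A sufficiently large pool therefore has failure probability at least $1/(5d)$ on average, and hence for some labeling. □

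### C.2 Proof of Theorem 5(b)

Take $n=\ell$, with $r=k-2$ patterns that each contain one instance. Let $O\subseteq[r]$ be the set of these instances that are sampled. The sampling indicators are negatively correlated, so $\mathrm{Var}|O|\le r/4$. For large $k$, the mean of $|O|$ lies between $0.6r$ and $0.65r$. By Chebyshev's inequality, there is an integer $j\le0.7r$ with $\Pr\{|O|=j\}\ge c/\sqrt r$.

Let $\Gamma$ be an $r\times(j+1)$ matrix over $\mathbb F_2$, and let $\Gamma_O$ consist of its rows in $O$. Call $O$ *critical* if $|O|=j$, the matrix $\Gamma_O$ has rank $j$, and its nonzero kernel vector $z$ gives a word $\Gamma z$ of weight at least $r/10$.

For uniform $\Gamma$ and fixed $O$ of size $j$, the rank condition has probability $\prod_{i=2}^{j+1}(1-2^{-i})\ge1/2$. Given such a $\Gamma_O$, the weight is $\mathrm{Bin}(r-j,1/2)$, which is at least $r/10$ with probability at least $1/2$. We can therefore fix $\Gamma$ so that $O$ is critical with probability at least $c/\sqrt r$.

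Label the singletons by $y=\Gamma\theta$, with $\theta$ uniform. For critical $O$, the observed word $y_O$ is uniform. Exactly two codewords agree with it, and they have equal posterior probability. Write them as $y^\circ$ and $y^\circ+\Gamma z$, choosing $y^\circ$ as an $\mathbb F_2$-linear function of $y_O$.

For at least one bit $b=b(O)$, the set

$$Z=\{u:(\Gamma z)_u=1,\ y_u^\circ=b\}$$

has at least $r/20$ elements for at least half of the values of $y_O$. The selector includes $Z$ when $O$ is critical, and includes no singletons otherwise.

Each decision uses one query. Indeed, $y_u^\circ=\sum_{i\in O}\epsilon_{ui}y_i\bmod2$ for bits $\epsilon_{ui}$ determined by $O$, and $K_i=N_iy_i$. Let $2^{a_i}$ be the largest power of two dividing $N_i$, and put $a=\max_{i\in O}a_i$. Then

$$y_u^\circ=2^{-a}\sum_{i\in O}\epsilon_{ui}2^{a-a_i}K_i\pmod2,$$

and the integer coefficients in the sum are at most $\ell$.

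One compatible codeword makes all of $Z$ positive, and the other makes all of it negative. When $|Z|\ge r/20$, their targets differ by at least $r/(40h)$. Every estimator then errs by at least $r/(80h)$ with conditional probability at least $1/2$. Averaging over $O$ and $\theta$ proves the claim for some labeling. □

### C.3 Proof of Corollary 6

For the upper bound, apply Theorem 2 with $M=\ell$ and $\delta=\ell^{-2}$, using $k_I\le k$ and $h_I\ge h$. For large $\ell$, both probabilities in Theorem 5 exceed $\ell^{-2}$, which gives the two lower terms. If $k$ is too small for part (b), then $k/h\le C\sqrt{d/h}$ and part (a) suffices. □

## D SCOPE OF THE GUARANTEES

The selector must be specified before the labels are read and must be known to the estimator. Its groups are unions of patterns. Its query coefficients may depend on the pattern counts $N$, but not on answers to earlier queries.

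The estimator solves a finite game of exponential size, and the logarithmic factors are large. Theorem 2 determines an attainable rate. It does not show an advantage over sample splitting at a few hundred labels.

The lower bounds are worst-case statements about events of probability of order $1/d$ and $1/\sqrt k$. They do not determine the optimal radius at a fixed confidence level such as $0.9$. The term $k/h$ is forced by a parity selector and may be unnecessary for particular selectors. We do not know whether the factor $\sqrt d$ in that term is needed, or whether $\sqrt{k\,k_I}$ is sharp when $k_I$ is much smaller than $k$.
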